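# Greedy Model Selection under Dominated Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a deeper tree or a better split criterion protect a shared-tree router from actions it should never choose? Chauhan (2026) showed that $d$ dominated actions can use up a depth-$d$ tree grown by summed squared error. We show that one pointwise dominated action suffices at any depth, when the root maximizes raw, standardized or whitened gain over all features. It raises the required sample size $n$ from logarithmic to exponential in the number $P$ of binary features. We then treat every rule that uses the action losses to score features one at a time, or in sets of bounded size that it splits together. Suppose $k$ of $M$ non-reference actions are dominated in conditional expectation. We construct problems that CART solves from $O(\log P)$ samples once those actions are deleted. With them present, $T$ greedy trees recover at most a fraction $T/\binom Mk+\delta$ of the attainable improvement in the worst case, unless $n$ is exponential in $P$. Averaging any number of trees with leaves of size at least $C\log n\log P$ recovers at most $1/\binom Mk+\delta$. Guessing the dominated set at random attains these fractions, so they are exact.

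## 1. Introduction

A router assigns each input to one predictor in a fixed library. An action that is everywhere worse than the reference leaves the optimal assignment unchanged. It can still change the fitted assignment, because a shared tree lets every action influence the partition.

Chauhan (2026) made this precise for one learner. There, $d$ bounded, pointwise dominated actions occupy every split of a depth-$d$ tree grown by summed squared error, and $3d$ actions do so after target normalization. One extra level repairs that example. So does scoring splits directly by routing risk. Feature subsampling and other ways of sharing targets were left open, so the failure might have belonged to one criterion and one depth cap.

We show that it extends beyond both. A dominated action can cause a split that separates the inputs where routing helps from the training rows that reveal the relevant features. The remaining task is then a parity, and further depth is of no use without exponentially many samples. Theorem 1 obtains this effect from a single pointwise dominated action, including for fully grown bootstrap forests.

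Our main result, Theorem 2, leaves the split criterion unspecified. It covers all greedy rules in the sense of Section 2, with domination in conditional expectation. For each of the $\binom Mk$ possible dominated sets, a different first split is correct, and the statistics available to a greedy rule do not reveal which. Even one dominated action can reduce the best worst-case recovery of a single tree from essentially $1$ to essentially $1/M$. Proposition 4 shows that no construction can force a smaller fraction. Corollary 3 gives cases in which a scalar tree and separate per-action trees succeed while the bound holds for every shared rule.

## 2. Routing, domination, and greedy growth

Let $f_0,\dots,f_M$ be fixed predictors, called actions, with reference $f_0$. Inference prices are zero. Define the losses and contrasts
$$L_a=(f_a(X)-Y)^2,\qquad D_a=L_a-L_0 .$$
Action $a$ is *pointwise dominated* if $D_a>0$ almost surely. It is *conditionally dominated* if $\mathbb E[D_a\mid X]>0$ almost surely.

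A policy $\pi$ has risk $\mathcal R(\pi)=\mathbb E L_{\pi(X)}$. Let $\mathcal R_0$ be the risk of the reference and $\mathcal R^*$ the least risk of any policy. The *opportunity* is $\mathcal R_0-\mathcal R^*$, and the *recovery* of $\pi$ is
$$\operatorname{Rec}(\pi)=\frac{\mathcal R_0-\mathcal R(\pi)}{\mathcal R_0-\mathcal R^*}. \tag{1}$$
Dominated actions change neither $\mathcal R_0$ nor $\mathcal R^*$.

**Greedy shared trees.** All features take values in $\{-1,1\}$, so nodes are subcubes. A learner receives $n\ge2$ i.i.d. rows and an independent random seed. At each node, a *greedy rule of order $h$* gives every nonempty set $Q$ of at most $h$ unfixed features a score in $[-\infty,\infty)$. The score may be any function of:

- $Q$, the path to the node, and the seed;
- the losses of all actions on all $n$ rows;
- which rows lie in the node, and the values of the features in $Q$ on those rows.

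A set whose features are all constant on the node's rows scores $-\infty$. If every set scores $-\infty$, the node is a leaf. Otherwise it is split on all features of the best set. Ties follow an order determined by the path and seed. After growth, any nodes may be collapsed into leaves, using all the training data. Different trees may use different rules and may share the seed.

Order one includes CART (Breiman et al., 1984), whose raw gain for a feature $X_i$ is
$$\sum_a \frac{\operatorname{Cov}(X_i,D_a)^2}{\operatorname{Var}(X_i)}, \tag{2}$$
computed within the node. The *standardized* gain first scales each nonconstant contrast to unit variance. The *whitened* gain first replaces the centered contrasts by an orthonormal basis of their span. Order one also includes every other impurity of the loss vector, direct minimization of routing risk, and screening of actions by their losses. Bootstrap weights and data-independent feature or target subsampling enter through the seed.

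**From trees to decisions.** A *$T$-tree router* chooses its action by any function of the training data, the seed, and the $T$ leaves reached by the input.

In an *averaging forest*, each tree has nonnegative row weights $w_i$ determined by the seed. Each leaf reports the weighted mean contrasts of itself or of an ancestor. The forest averages the reports and takes the smallest, with ties going to the lowest index. It has *leaf size at least $\ell$* if every reporting node satisfies $(\sum w_i)^2/\sum w_i^2\ge\ell$, where the sums run over its rows. For unit weights this is the number of rows.

A *scalar tree* instead applies CART to $Y$. It then selects the action whose output is nearest to its estimate.

## 3. One dominated action and unlimited depth

**Theorem 1 (One pointwise dominated action suffices).** *Let $G$ and $P\ge2$ further features be independent uniform signs. Let $W_1,W_2$ be two of these $P$ features, at uniformly random distinct positions. Put*
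$$Y=\begin{cases}W_1,&G=1,\\ W_1W_2,&G=-1,\end{cases}\qquad (f_0,f_1,f_2)=(0,-1,1),\qquad f_3=Y+\frac{5+G}{2}. \tag{3}$$
*Then $f_3$ is a bounded function of $X$ and is pointwise dominated, with $D_3\in\{3,8\}$. There are absolute constants $C,c>0$ such that:*

*(a) Without $f_3$, depth-three CART has zero risk with probability at least $1-CPe^{-cn}$. The same holds for a depth-three scalar tree, with or without $f_3$.*

*(b) With $f_3$, take an averaging forest with any number of trees and any leaf size, each tree using the full sample or a size-$n$ bootstrap sample. Suppose each root maximizes the raw, standardized or whitened gain over all features. Let later splits follow any greedy rule of order one, to depth at most $d\le\infty$. Then, averaging also over the positions,*
$$\mathbb E\,\mathcal R(\hat\pi)\ \ge\ \frac14-\frac{\min\{d,\log_2n\}}{P-1}-CPe^{-cn}. \tag{4}$$

Without $f_3$, the rows with $G=1$ reveal $W_1$, and splitting on $W_1$ reveals the rest. With $f_3$, the root splits on $G$, and the child $G=-1$ contains a pure parity. The added action therefore needs to win only one split.

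For a finite cap $d$, taking $P=8d+1$ leaves risk at least $1/8-o(1)$ as $n\to\infty$. With no cap, constant risk persists up to sample sizes exponential in $P$.

This example can still be repaired. A greedy rule may discard every action that never beats the reference on a training row, which removes all pointwise dominated actions. A lower bound for all rules must therefore use actions that sometimes win by chance.

## 4. A separation for every greedy rule

**Theorem 2 (No greedy rule beats guessing the dominated set).** *Fix integers $M>k\ge1$ and $h\ge1$, and fix $\delta\in(0,1)$. Put $N=\binom Mk$. There are constants $C,\Omega>0$, depending only on $M,k,h,\delta$, with the following property.*

*For every $P\ge C$ there is a finite family of problems with $P+hN+1$ binary features, $Y\in\{-1,1\}$, outputs in $[-2,2]$, and opportunity $\Omega$. In each problem, exactly $k$ of the $M$ non-reference actions are conditionally dominated. Moreover:*

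*(a) If $n\ge C\log P$, then on every problem, CART of depth $2h+2$ fitted without the dominated actions is optimal with probability at least $1-\delta$.*

*(b) For every $T$-tree router grown by greedy rules of order $h$ on the full library, some problem has*
$$\mathbb E\operatorname{Rec}(\hat\pi)\le T\left(\frac1N+\frac{h^2(h+1)\log_2\big((2^h-1)n\big)}{P-1}\right). \tag{5}$$
*This is at most $T/N+\delta$ when $T\le N$ and $n\le2^{P/C}$.*

*(c) Let $n\le2^{P/C}$. For every averaging forest of such trees, with any number of trees and leaf size at least $C\log n\log P$, some problem has*
$$\mathbb E\operatorname{Rec}(\hat\pi)\le\frac1N+\delta. \tag{6}$$

Parts (b) and (c) place no limit on depth. They hold on average over the family, even for a rule designed with the family in mind.

**Construction.** Let $\mathcal I$ consist of the $N$ subsets of $\{1,\dots,M\}$ of size $M-k$. The *structural* features are a sign $G$ and, for each $K\in\mathcal I$, a block $Z_K=(Z_{K,1},\dots,Z_{K,h})$. The $P$ *background* features are independent uniform signs, independent of the structural features and of the variable $J$ below.

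A problem specifies the set $I\in\mathcal I$ of useful actions. It also specifies distinct positions for $h+1$ *hidden* background features $W_1,\dots,W_{h+1}$.

Choose $\epsilon\in(0,1/4]$ small enough in terms of $M,k,h$, and put
$$\epsilon_s=\epsilon^{2h+1-s}\ \ (0\le s\le2h),\qquad \beta=\epsilon_0,\qquad \eta=\min\{\beta,\delta/6\},\qquad t=2-\eta .$$
Set $f_0=0$. Draw a *class* $(G,J)$ uniformly from $\{-1,1\}\times\mathcal I$.

If $G=-1$, every bit of $Z_J$ is $1$ and every bit of the other blocks is $-1$. Action $a\ge1$ outputs $t$ if $a\in J$ and $-t$ otherwise. The outcome is a sign with
$$\mathbb E[Y\mid X,J]=\beta+\mathbf 1\{J=I\}(1-\beta)\,W_1\cdots W_{h+1}. \tag{7}$$

If $G=1$, the block $Z_J$ is uniform and every bit of the other blocks is $1$. Every action $a\ge1$ outputs $t$, and
$$\mathbb E[Y\mid X,J]=\sum_{s=1}^h\epsilon_sZ_{J,1}\cdots Z_{J,s}+\mathbf 1\{J=I\}\,Z_{I,1}\cdots Z_{I,h}\sum_{s=1}^h\epsilon_{h+s}W_1\cdots W_s. \tag{8}$$
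The outputs are functions of $X$, because $X$ determines $J$ when $G=-1$.

Routing helps only in the class $(-1,I)$, and there it requires all the hidden bits. The class $(1,I)$ reveals them one at a time to a tree that has first split on block $Z_I$. CART on the useful actions prefers that block. With the hidden bits averaged out, however, the law of the data does not depend on $I$, so a greedy rule must guess the block. A split on any other structural feature separates these two classes permanently.

**Corollary 3 (Scalar and separate trees avoid the failure).** *For $k=M-1$, the family in Theorem 2 can be chosen so that the reference and the single useful action are constants, and so that the following also holds. For $n\ge C\log P$, with the dominated actions present, each of these learners is optimal with probability at least $1-\delta$:*

- *a scalar tree of depth $2h+2$;*
- *$M$ CART trees of depth $2h+2$, each fitted to one contrast, followed by selection of the smallest estimated contrast.*

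Here $N=M$. Nearly full recovery therefore requires nearly $M$ greedy shared trees, however they are combined, unless $n$ is exponential in $P$. In the smallest case, one dominated action added to two constant predictors costs every single greedy tree essentially half the opportunity.

**Proposition 4 (The fraction and the exponential scale are sharp).**

*(a) Take any problem with positive opportunity in which $k$ of $M$ non-reference actions are conditionally dominated. Grow population CART on a uniformly random set of $M-k$ contrasts, and use the best action in each leaf. Its expected recovery is at least $1/N$ times that of population CART of the same depth without the dominated actions.*

*(b) For $T\le N$ and $n\ge C\log P$, there is a $T$-tree router of order one with $\mathbb E\operatorname{Rec}\ge T/N-\delta$ on every problem in Theorem 2.*

*(c) For $n\ge CP2^P$, one fully grown tree is optimal with probability at least $1-\delta$ on every problem in Theorem 2.*

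All proofs are in Appendix A.

## 5. Relationship to tree lower bounds and multi-target methods

**Dominated actions.** The closest work is Chauhan (2026), which posed the comparison between shared-contrast and scalar trees under dominated additions. The device of offsetting a noiseless outcome to prescribe a contrast, used for $f_3$, comes from that paper. Its example is solved by a stump, whereas ours need constant depth at least three. Some increase is necessary for a result about all criteria: when a stump is optimal, minimizing population routing risk finds one at the root.

**Greedy lower bounds.** Parity is a classical obstacle to top-down induction (Kearns & Mansour, 1996). Blanc et al. (2021) give shallow targets that defeat impurity-based heuristics even under smoothed distributions. Tan et al. (2024) prove exponential sample lower bounds for greedy trees and forests on scalar targets lacking the merged-staircase property of Abbe et al. (2022).

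Our order-one model follows Tan et al. in scoring features separately. We also adapt their idea of coupling a query path to one that cannot distinguish relevant features. The nested products in (8) are a standard staircase. Those works exhibit targets that are hard in themselves. Here CART solves the target, and the difficulty comes from added losses that leave the optimal policy unchanged. The new ingredients are the indistinguishable candidate libraries and the resulting exact fraction.

**Shared targets and policy criteria.** Existing alternatives to (2) include covariance-weighted splitting (Segal & Xiao, 2011), random output subsets (Breskvar et al., 2018), distributional splitting (Ćevid et al., 2022), and splitting by decision cost (Kallus, 2017; Elmachtoub et al., 2020). When applied to action losses, these criteria have order one, so Theorem 2 covers them. Exact policy-tree search (Zhou et al., 2023) is outside the model.

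## 6. Implications and limitations

A guarantee for CART on a well-chosen library need not survive the addition of a dominated action, and no greedy split criterion restores it in general. Growing several trees and selecting among them does restore it on our family, and essentially $\binom Mk$ trees are needed. With a single useful action, this is the cost of separate fits.

These are worst-case results, and we report no experiments. The constructions use exact cancellations, and we do not claim that they survive perturbation. In Theorem 2, the opportunity is independent of $n$ and $P$ but is small. The number of structural features grows with $\binom Mk$, and the useful actions agree wherever they help.

The bound for unlimited averaging under arbitrary rules needs the leaf-size condition. Theorem 1 and Theorem 2(b) do not. The model excludes boosting on residuals, expert outputs used as split features, and rearrangement of a grown tree. For $h\ge2$, it also excludes lookahead that scores a set and then splits on only part of it.

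## Impact Statement

This work is theoretical and uses no data about people. Its examples show that a failure is possible and do not measure how often it occurs in deployed systems.

## References

- Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. The merged-staircase property: A necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In *Conference on Learning Theory*, 2022.
- Blanc, G., Lange, J., Qiao, M., and Tan, L.-Y. Decision tree heuristics can fail, even in the smoothed setting, 2021. arXiv:2107.00819.
- Breiman, L., Friedman, J., Olshen, R., and Stone, C. *Classification and Regression Trees*. Wadsworth, 1984.
- Breskvar, M., Kocev, D., and Džeroski, S. Ensembles for multi-target regression with random output selections. *Machine Learning*, 107:1673–1709, 2018.
- Ćevid, D., Michel, L., Näf, J., Bühlmann, P., and Meinshausen, N. Distributional random forests: Heterogeneity adjustment and multivariate distributional regression. *Journal of Machine Learning Research*, 23, 2022.
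- Chauhan, N. S. Regression model selection under explicit inference costs. Research Square preprint, 2026. doi: 10.21203/rs.3.rs-11522485/v1.
- Elmachtoub, A. N., Liang, J. C. N., and McNellis, R. Decision trees for decision-making under the predict-then-optimize framework. In *International Conference on Machine Learning*, 2020.
- Kallus, N. Recursive partitioning for personalization using observational data. In *International Conference on Machine Learning*, 2017.
- Kearns, M. and Mansour, Y. On the boosting ability of top-down decision tree learning algorithms. In *Symposium on Theory of Computing*, 1996.
- Segal, M. and Xiao, Y. Multivariate random forests. *WIREs Data Mining and Knowledge Discovery*, 1(1):80–87, 2011.
- Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. Statistical-computational trade-offs for recursive adaptive partitioning estimators, 2024. arXiv:2411.04394.
- Zhou, Z., Athey, S., and Wager, S. Offline multi-action policy learning: Generalization and optimization. *Operations Research*, 71(1):148–183, 2023.

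## A. Proofs of the separations and their sharpness

### A.1. Two facts about greedy paths

To *ban* a set at a node is to replace its score by $-\infty$. In Theorem 1, as in Theorem 2, we call $G$ structural and the other $P$ features background. Put $\Lambda=\log_2((2^h-1)n)$.

**Lemma 5 (Bans and path length).**

*(a) Regrow a tree from the same data and seed, with some bans. The path of an input is unchanged as long as the sets originally chosen on it are not banned.*

*(b) Fix a tree of order $h$, grown with or without bans. Take an input with fixed structural features and independent uniform background features. Its leaf fixes at most $\Lambda$ background features in expectation.*

*Proof.* Removing a losing candidate changes neither the other scores nor the tie order, which gives (a).

Every split has at least two children containing rows. There are therefore at most $n-1$ splits and at most $1+(2^h-1)(n-1)\le2^\Lambda$ leaves. A reachable leaf that fixes $j$ background features has probability $2^{-j}$. The expected value of $j$ is thus the entropy of the leaf, which is at most $\Lambda$. ∎

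Consequently, a position that is uniform among $P-1$ background positions, and independent of the tree and input, is fixed on the path with probability at most $\Lambda/(P-1)$.

### A.2. Proof of Theorem 1

The contrasts are $D_1=1+2Y$, $D_2=1-2Y$ and $D_3=(11+5G)/2$. At the root, $\operatorname{Cov}(W_1,Y)=1/2$, and every other feature is uncorrelated with $Y$.

**Part (a).** Without $f_3$, the gain (2) is a constant multiple of the scalar gain. Only $W_1$ has positive population gain at the root. In either child, exactly $G$ and $W_2$ have positive gain. After splitting on one of them, each cell either has constant $Y$ or has $Y$ equal to the other feature up to sign.

These comparisons involve a bounded number of cells and $O(P)$ bounded moments. By Hoeffding's inequality, with probability at least $1-CPe^{-cn}$ the empirical tree chooses a feature of positive population gain in each such cell where $Y$ varies. Then $Y$ is constant on every leaf, and both learners select the action equal to $Y$.

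**Part (b): the root.** With $f_3$, the population gains at the root are:

| Gain | $G$ | $W_1$ | Any other feature |
|---|---|---|---|
| Raw | $25/4$ | $2$ | $0$ |
| Standardized | $1$ | $1/2$ | $0$ |
| Whitened | $1$ | $1/4$ | $0$ |

The whitened gain of $X_i$ is the $R^2$ of its linear regression on $(Y,G)$, whose population covariance matrix is the identity. Each gain is therefore continuous in the first two moments of $(X_i,Y,G)$ near their population values. Apply Hoeffding's inequality to the sample, and again conditionally to the bootstrap sample if one is used. A given tree splits its root on a feature other than $G$ with probability at most $CPe^{-cn}$.

**Below the root.** Draw a fresh input $X^*$ with $G=-1$. For $w\in\{1,2\}$, form an auxiliary tree by forcing the root split on $G$, banning $W_w$ everywhere, and cutting at depth $d$.

Its subtree under $G=-1$ reads the seed, the losses and the column $G$. It also reads the background columns other than $W_w$, but only on rows with $G=-1$. The losses are functions of $(Y,G)$, and on each row $Y$ is a uniform sign independent of all feature values just listed. Given the position of $W_w$, this subtree is therefore independent of the other hidden position. By Lemma 5(b), its path for $X^*$ fixes that position with probability at most $\min\{d,\log_2n\}/(P-1)$.

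Suppose the actual root is $G$ and the actual path fixes a hidden feature. By Lemma 5(a), the first such feature is also fixed in the auxiliary tree that bans the other one. Let $\varphi$ be the fraction of trees whose leaf at $X^*$ fixes $W_2$. Then
$$\mathbb E\varphi\le\frac{2\min\{d,\log_2n\}}{P-1}+CPe^{-cn}.$$

**The decision.** The forest's estimates of $D_1,D_2$ are $1\pm2\hat y$, where $\hat y$ averages node means of $Y$ lying in $[-1,1]$. It can select output $1$ only if $\hat y>1/2$, and output $-1$ only if $\hat y<-1/2$.

Flipping $W_2$ in $X^*$ flips $Y$ and changes $\hat y$ by at most $2\varphi$. If $\varphi\le1/2$, the forest therefore loses at least $1$ on one of these two equally likely inputs. Since $\Pr(G=-1)=1/2$,
$$\mathbb E\,\mathcal R(\hat\pi)\ge\tfrac14\Pr(\varphi\le\tfrac12)\ge\tfrac14(1-2\,\mathbb E\varphi),$$
which gives (4). ∎

### A.3. Domination and opportunity in Theorem 2

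For $a\ge1$, put $\sigma_a=f_a/t$ and $S_a=\sigma_aY$. Both are signs, and
$$D_a=t^2-2tS_a. \tag{9}$$
Let $A$ be the class $(-1,I)$, and let $A_+$ be its half with $W_1\cdots W_{h+1}=1$.

- On $A_+$, we have $Y=1$. Hence $D_a=-t\eta$ for $a\in I$, and $D_a=t^2+2t$ for $a\notin I$.
- On $A\setminus A_+$, we have $|\mathbb E[S_a\mid X]|=1-2\beta$.
- Outside $A$, we have $|\mathbb E[S_a\mid X]|\le\epsilon/(1-\epsilon)\le1/3$.

Since $\eta\le\beta\le1/64$, every non-reference action satisfies
$$\mathbb E[D_a\mid X]\ge t(4\beta-\eta)\ge3t\beta\qquad\text{outside }A_+. \tag{10}$$
Exactly the $k$ actions outside $I$ are therefore conditionally dominated. An optimal policy uses an action in $I$ on $A_+$ and the reference elsewhere. As $\Pr(A_+)=1/(4N)$, the opportunity is $\Omega=t\eta/(4N)$.

### A.4. Proof of Theorem 2(a)

List the features
$$(U_1,\dots,U_{2h+2})=(Z_{I,1},\dots,Z_{I,h},W_1,\dots,W_{h+1},G).$$
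A *stage-$s$ cell* fixes $U_1,\dots,U_{s-1}$, with the block bits at $1$ and the hidden bits arbitrary. We claim that, for small $\epsilon$, the feature $U_s$ uniquely maximizes the population gain for the actions in $I$ in every stage-$s$ cell.

By (9), we may use $S_a$ in place of $D_a$. The law of $X$ does not depend on $\epsilon$, so the nonzero feature variances in these cells are bounded below. Implied constants depend only on $M,k,h$. Background features that are not hidden have zero gain.

Expand $\mathbb E[S_a\mid X,J]$ using (7) and (8). Up to sign, each term is a coefficient times a class indicator times a product of bits that are uniform in that class. Within a class and a subcube, every feature is constant or an independent uniform bit. Flipping one such bit gives two facts:

1. A term with at least two unfixed bits is uncorrelated with every feature.
2. A term with exactly one unfixed bit is uncorrelated with every other feature. Its covariance with that bit is, up to sign, its coefficient times the conditional probability of its class.

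**Stage 1.** Only the terms with coefficients $\beta$ and $\epsilon_1$ contribute. Features other than the first block bits $Z_{K,1}$ thus have gain $O(\beta^2)$.

Put $\tau_a(K)=1$ for $a\in K$ and $\tau_a(K)=-1$ otherwise. Then
$$\mathbb E\big[Z_{K,1}\sigma_a\mathbf 1\{G=-1\}\big]=\frac1{2N}\Big(2\tau_a(K)-\sum_{J\in\mathcal I}\tau_a(J)\Big).$$
The last sum does not depend on $a$, and the law of $Z_{K,1}$ does not depend on $K$. Hence
$$\operatorname{Cov}(Z_{K,1},S_a)=\frac{\epsilon_1}{2N}+\frac{\beta\,\tau_a(K)}N+c_0\beta,$$
where $c_0$ does not depend on $a$, $K$ or $\epsilon$. Since $\beta/\epsilon_1=\epsilon$, these covariances are positive and of order $\epsilon_1$ for small $\epsilon$. The sum of their squares over $a\in I$ is strictly increasing in $|K\cap I|$. So $Z_{I,1}$ is the unique maximizer.

**Stages $2\le s\le2h+1$.** Write $\epsilon_{2h+1}=1-\beta$. The term with $J=I$ and coefficient $\epsilon_s$ has exactly one unfixed bit, namely $U_s$. Its class has conditional probability bounded below.

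Each later term with $J=I$ has at least two unfixed bits. So does each term of degree at least two with $J\ne I$. All remaining terms have coefficients at most $\epsilon_{s-1}$. Thus $|\operatorname{Cov}(U_s,S_a)|$ is of order $\epsilon_s$, while every other feature has covariance $O(\epsilon_{s-1})$. The claim follows because $\epsilon_{s-1}/\epsilon_s\to0$.

**Stage $2h+2$.** In this cell, $G=-1$ implies $J=I$. Hence $\mathbb E[S_a\mid X]=\pm\mathbf 1\{G=-1\}+O(\epsilon)$ for $a\in I$. As $\epsilon\to0$, the gain of a feature tends to a fixed positive multiple of its squared correlation with $G$. Every unfixed feature other than $G$ takes both values on $G=1$, so its squared correlation is below $1$. This proves the claim.

Fix such an $\epsilon$. Every input in $A$ passes through the stage cells. So every depth-$(2h+2)$ leaf that meets $A_+$ lies inside $A_+$, up to a null set.

**Finite samples.** Consider the subcubes fixing at most $2h+2$ features. There are $O(P^{2h+2})$ of them. Each has probability zero or at least a positive constant independent of $P$.

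Fix $\zeta>0$. Let the *accuracy event* be that, for every such subcube $B$ and every $a$, the empirical means of $\mathbf 1_B$ and $S_a\mathbf 1_B$ are within $\zeta$ of their expectations. By Hoeffding's inequality, it has probability at least $1-\zeta$ once $n\ge C\log P$.

On this event, all node means and all gains used by a tree of depth $2h+2$ have error $O(\zeta)$. The population gaps above do not depend on $P$. For small $\zeta$, empirical CART therefore makes the stated split in every stage cell. It selects an action in $I$ on leaves inside $A_+$, and by (10) it selects the reference on all other leaves. ∎

### A.5. The probability of reaching a hidden feature

From now on, draw $I$ and the hidden positions uniformly and independently. An upper bound on average recovery then holds for at least one problem. Let $X^*$ be a fresh input from class $A$. Its background features are uniform, and all its structural features outside block $Z_I$ equal $-1$.

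**Lemma 6 (One guess per tree).** *For a greedy tree of order $h$, let $E$ be the event that the leaf of $X^*$ fixes a hidden feature. Whether $E$ occurs does not depend on the hidden bits of $X^*$, and*
$$\Pr(E)\le\frac1N+\kappa,\qquad\kappa=\frac{h^2(h+1)\Lambda}{P-1}.$$

*Proof.* The path reads no hidden bit before it reaches a split containing one, which gives the first statement. Collapsing nodes only shrinks $E$, so consider the tree before any collapse.

On $E$, let $Q_1$ be the first set on the path containing a structural or hidden feature. Let $Q_2$ be the first containing a hidden feature. These sets may coincide.

*Case 1: $Q_1$ has no hidden feature, and all its structural features lie in $Z_I$.*

Condition on the hidden positions, and regrow the tree with every set containing a hidden feature banned. By Lemma 5(a), the new path agrees with the original through $Q_1$.

The new tree is a function of the seed, the losses and the non-hidden columns. Averaging (7) and (8) over the hidden bits removes both terms containing $\mathbf 1\{J=I\}$. The feature law and the outputs do not depend on $I$. The new tree is therefore independent of $I$.

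Until its first structural split, the new path reads only background bits of $X^*$, which are also independent of $I$. The set chosen at that split is thus independent of $I$. Its structural features can lie inside at most one block, so Case 1 has probability at most $1/N$.

*Case 2: $Q_1$ contains a hidden feature or a structural feature outside $Z_I$.*

Since $|Q_1|\le h$, it omits some bit $Z_{I,b}$. Since $|Q_2|\le h$, it omits some $W_w$. For each of the $h(h+1)$ pairs $(b,w)$, regrow the tree with two bans:

- Sets containing $W_w$ are banned everywhere.
- Sets containing $Z_{I,b}$ are banned unless the node already fixes some structural feature outside $Z_I$ to $-1$.

If $Q_2$ comes after $Q_1$, then $Q_1$ contains a structural feature outside $Z_I$. That feature equals $-1$ at $X^*$, so the second ban is lifted after $Q_1$. Whether or not the two sets coincide, the pair just identified bans none of the original choices through $Q_2$. By Lemma 5(a), its regrown path fixes some $W_s$ with $s\ne w$.

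Now fix $(b,w)$, and condition on $I$ and the position of $W_w$. Let $H$ be the set of rows whose structural features outside $Z_I$ all equal $1$. Mask the data by deleting column $W_w$ and erasing the entry $Z_{I,b}$ on the rows in $H$.

The regrown tree is a function of the seed, the masked features and the outcomes. Indeed, it reads $Z_{I,b}$ only in nodes with no row from $H$. The masked features also determine the outputs, and hence, with the outcomes, the losses.

The law of a masked row and its outcome does not depend on the remaining hidden positions. Averaging over $W_w$ removes the hidden term in (7). The hidden term in (8) occurs only in class $(1,I)$. Rows of that class belong to $H$ and have an independent uniform $Z_{I,b}$, so the erasure removes this term too.

Each of the other $h$ hidden positions is therefore uniform among $P-1$ positions, and independent of the regrown tree and $X^*$. By Lemma 5(b), the regrown path fixes one of them with probability at most $h\Lambda/(P-1)$. Summing over $(b,w)$ bounds the probability of Case 2 by $\kappa$. ∎

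### A.6. Proof of Theorem 2(b) and (c)

**Part (b).** By (10), inputs outside $A$ contribute no improvement. Within $A$, condition on the problem, the data, the seed and the non-hidden bits of $X^*$.

If $E$ occurs for none of the $T$ trees, the chosen action is the same for all values of the hidden bits. Its mean contrast over those bits is either $0$ or at least $t^2-2t\beta>0$. Otherwise, the mean contrast is at least $-t\eta/2$, because improvement is possible only on $A_+$. Lemma 6 and a union bound give
$$\mathbb E[\mathcal R_0-\mathcal R(\hat\pi)]\le\frac1{2N}\cdot\frac{t\eta}2\cdot T\Big(\frac1N+\kappa\Big).$$
Dividing by $\Omega$ proves (5). For large $C$, the conditions $P\ge C$ and $n\le2^{P/C}$ give $\kappa\le\delta/(4N)$, which proves the last statement of (b).

**Part (c).** Draw $X^*$ from $A_+$. By Section A.3,
$$\mathbb E\operatorname{Rec}(\hat\pi)\le\Pr(\hat\pi(X^*)\in I).$$
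Call a tree *favorable* if its reported mean of $S_a$ exceeds $2/3$ for some $a\in I$. Let $\varphi$ be the fraction of favorable trees.

For $a\in I$, the forest's mean of $S_a$ is at most $1-(1-\varphi)/3$. By (9), selecting $a$ requires this mean to be at least $1-\eta/2$, and hence $\varphi\ge1-3\eta/2$. Since $\mathbf 1\{\varphi\ge1-x\}\le\varphi+x$ for $x\ge0$,
$$\mathbb E\operatorname{Rec}(\hat\pi)\le\mathbb E\varphi+3\eta/2\le\mathbb E\varphi+\delta/4. \tag{11}$$

Put $r=\lceil4\Lambda/\delta\rceil$, and let $\ell$ be the lower bound on leaf size. A given tree can be favorable only if one of three events occurs.

1. The event $E$ occurs. It does not depend on the hidden bits, so conditioning on $A_+$ leaves its probability at most $1/N+\delta/4$.

2. The event $E$ fails and the leaf fixes more than $r$ background features. This event also does not depend on the hidden bits. Lemma 5(b) and Markov's inequality bound its probability by $\delta/4$.

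3. Some subcube fixing no hidden feature and at most $r$ background features has size at least $\ell$ and a weighted mean of some $S_a$ above $2/3$.

For the third event, condition on the problem, the seed and the non-hidden columns. This fixes the weights and the rows in every such subcube. The values of $S_a$ on different rows are independent signs with conditional means at most $1/3$. Weighted Hoeffding bounds the probability for one subcube and one action by $e^{-\ell/18}$. The third event therefore has probability at most
$$M\,3^{hN+1}(2P+1)^re^{-\ell/18}.$$
This is at most $\delta/4$ when $\ell\ge C\log n\log P$ and $C$ is large. Thus $\mathbb E\varphi\le1/N+3\delta/4$, and (11) proves (6). ∎

### A.7. Proof of Corollary 3

Write $I=\{a^*\}$. Multiply the outcome and every output by the sign $\sigma_{a^*}(X)$. The features and losses are unchanged, so greedy growth is unchanged. The proofs above allow collapsing and aggregation to depend arbitrarily on the training data. All of Theorem 2 therefore still holds.

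The useful action is now the constant $t$, the other non-reference outputs remain in $\{-t,t\}$, and the new outcome is $S_{a^*}$. By (9), the scalar tree makes the same splits as CART on $D_{a^*}$.

Work on the accuracy event with $\zeta$ small. The scalar estimate is $1$ on $A_+$, where the nearest output is that of $a^*$. On every other leaf, its absolute value is at most $1-2\beta+O(\zeta)<t/2$, so the nearest output is $0$. The scalar tree is therefore optimal.

On the same event, the separate tree for $a^*$ has a negative estimate exactly on $A_+$. Each dominated contrast has mean at least $3t\beta$ on every subcube, so its tree has positive estimates everywhere. The separate trees are optimal as well. ∎

### A.8. Proof of Proposition 4

**Part (a).** On any partition, the best action in a leaf is at least as good as the reference. Recovery is therefore nonnegative for every guess. With probability $1/N$, the guess omits exactly the dominated actions, and the tree is the one grown without them.

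**Part (b).** Draw $T$ distinct members of $\mathcal I$ uniformly. For each, grow CART of depth $2h+2$ on its contrasts, and give each leaf its empirically best action. Use the tree with the smallest training loss.

On the accuracy event, the empirical mean contrast of every tree policy of this depth is within $O(\zeta)$ of its population value. The selected policy has empirical mean contrast at most $0$, so its recovery is at least $-O(\zeta/\Omega)$.

The set $I$ is among the guesses with probability $T/N$, independently of the data. In that case one candidate is optimal, by Section A.4, and the selected policy has recovery at least $1-O(\zeta/\Omega)$. Off the accuracy event, recovery is at least $-8/\Omega$, since every contrast is at most $8$. Hence
$$\mathbb E\operatorname{Rec}\ge T/N-O(\zeta/\Omega),$$
and it suffices to take $\zeta$ small.

**Part (c).** The input law has $O(2^P)$ atoms, each with probability at least a constant times $2^{-P}$. For $n\ge CP2^P$, Chernoff and Hoeffding bounds show that, with probability at least $1-\delta$, every atom is observed and all its empirical mean contrasts have error below $t\eta/2$. A tree that splits until no feature varies within a node then isolates every atom. By Section A.3, it selects an optimal action on each. ∎
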